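# The Bayes-optimal classifier of a balanced Gaussian mixture is not the flattest one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Bayes-optimal linear classifier of a balanced high-dimensional Gaussian mixture maximizes the local entropy of the error-counting loss, and prove that it does not. This classifier is the limit of ridge classifiers at infinite regularization. With a soft distance constraint, every sufficiently large finite regularization gives an extensively larger local entropy. This holds at every sample ratio α, noise level, positive coupling and inverse temperature 0 < β < ∞, so every maximizer has an excess generalization error. With a hard distance constraint, the ridge classifier collects the same log-volume in a strictly smaller ball. No replica symmetry is assumed. We then identify the flattest classifier for α below an explicit threshold, which equals 1 at zero temperature and exceeds 0.7 for β ≤ 3/2. In this range we prove a TAP formula for the local entropy of all reference configurations simultaneously. At zero temperature and for small enough fixed radii, the flattest classifier asymptotically solves an explicit convex program.

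## I. Introduction

Flat minima of the training loss have long been expected to generalize well [2]. Local entropy makes this idea quantitative by measuring the volume of low-error configurations around a reference [3], and it is the objective of algorithms such as Entropy-SGD [4]. The idea can be tested exactly in a model where the best possible classifier is a single, known configuration.

The balanced Gaussian mixture is such a model. One draws $v^\star\sim\mathcal N(0,I_N)$, then $P=\alpha N$ uniform labels $\sigma^\mu=\pm1$ and patterns $\xi^\mu\sim\mathcal N(\sigma^\mu v^\star/\sqrt N,\Delta I_N)$. Let $X$ be the $P\times N$ matrix with rows

$$x^\mu=\frac{\sigma^\mu\xi^\mu}{\sqrt\Delta}=\frac{v^\star}{\sqrt{N\Delta}}+z^\mu,\qquad z^\mu\sim\mathcal N(0,I_N).$$

A classifier is a unit vector $w$, with no bias, and its number of training errors is $L(w)=\#\{\mu:x^\mu\cdot w\le0\}$. We let $N\to\infty$ at fixed $\alpha,\Delta>0$, and write "w.h.p." for "with probability tending to one".

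Let $\pi$ be the uniform probability measure on the sphere. The local entropy of a unit reference $u$ has three usual forms:

$$S_\beta(u,s)=\frac1N\ln\int_{w\cdot u\ge s}e^{-\beta L(w)}d\pi,\qquad S^\epsilon(u,s)=\frac1N\ln\pi\{w\cdot u\ge s,\ L(w)\le\epsilon P\},$$

$$\Phi_{\beta,\tau}(u)=\frac1N\ln\int e^{-\beta L(w)+N\tau\,w\cdot u}d\pi .$$

The first two explore the ball of radius $d=1-s$, at a given temperature or below a given error cutoff. They coincide for $\beta=\infty$ and $\epsilon=0$. The third replaces the ball by the elastic coupling used in [4].

Mignacco et al. [5] showed that the minimizer of the ridge-regularized mean squared error becomes Bayes-optimal as the regularization $\lambda$ tends to infinity. Baldassi, Malatesta, Negri and Zecchina [1] computed the local entropy of these minimizers with a replica-symmetric ansatz. They found that it rises with $\lambda$, and associated the Bayes-optimal classifier with maximal local entropy. Such a computation compares references chosen in advance. It leaves open whether the Bayes-optimal classifier is even a local maximum, and what the true maximizer is.

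Later work does not appear to settle these questions. The replica analysis of [6] uses large-margin solutions to probe the flattest regions, and [7] studies flatness through the Hessian. The rigorous works [8–11] concern global volumes and free energies of perceptrons. To maximize over the reference one needs a formula that holds for all data-dependent references at once. The natural candidate is the Thouless–Anderson–Palmer (TAP) description, derived heuristically for perceptrons in [12, 13]. TAP formulas have been proved for $p$-spin glasses [14, 15] and for spherical linear regression [16, 17]. The regression results rely on a quadratic loss, and [17] lists non-quadratic likelihoods among the open directions.

We show here that the trend found in [1] reverses before $\lambda=\infty$ when references are compared at a common positive temperature. We also prove a version for a common cutoff. We then establish a uniform TAP formula for the error-counting loss, in a range of sample ratios that covers all $\alpha<1$ at zero temperature.

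Section II introduces the classifiers to be compared, and Section III compares their local entropies. Section IV describes the flattest classifier, and Section V concludes. The proofs are in the appendices.

## II. Bayes-optimal and ridge configurations

Let $H(a)=\mathbb P(G>a)$, where $G$ is a standard Gaussian, and put

$$\bar x=\frac1P\sum_\mu x^\mu,\qquad Y=X-\mathbf 1\bar x^{\top},\qquad\Sigma=\frac{Y^\top Y}{P},\qquad\kappa=\sqrt{\frac1\Delta+\frac1\alpha},\qquad u_B=\frac{\bar x}{|\bar x|}.$$

Then $\bar x\sim\mathcal N(0,\kappa^2I/N)$, so $|\bar x|\to\kappa$. Given the data, $v^\star/\sqrt{N\Delta}$ is Gaussian with mean $\bar x/(\Delta\kappa^2)$ and covariance $O(1/N)\,I$. Any unit vector $u$ computed from the data therefore has generalization error

$$\epsilon_g(u)=H\Big(\frac{u\cdot v^\star}{\sqrt{N\Delta}}\Big)=H\Big(\frac{u\cdot u_B}{\Delta\kappa}\Big)+o(1)\tag{1}$$

in probability. Thus $u_B$ is Bayes-optimal, and a classifier at a non-vanishing distance from it has a non-vanishing excess error.

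The minimizer over $\mathbb R^N$ of $\frac1{2P}\sum_\mu(x^\mu\cdot w-1)^2+\frac\lambda2|w|^2$ has direction

$$u_\lambda=\frac{(\Sigma+\lambda)^{-1}u_B}{|(\Sigma+\lambda)^{-1}u_B|}=u_B+\frac n\lambda+O(\lambda^{-2}),\qquad n=-(I-u_Bu_B^\top)\Sigma u_B.\tag{2}$$

The remainder is uniform as long as $\|\Sigma\|$ is bounded. The regularization parameter of [1] is $\alpha\Delta\lambda$.

## III. The local entropy increases on leaving the Bayes-optimal configuration

Moving from $u_B$ along $n$ lowers the mean training margin only at second order, while it lowers the variance of the margins at first order. This suggests that the move gains local entropy. The difficulty is that the local entropy can be dominated by exponentially rare points of the ball, whose distribution is not known. The following theorem does not require knowing it.

**Theorem 1.** *Let $\alpha,\Delta>0$. In each case below there are $c,\lambda_0>0$ such that the statement holds w.h.p. for every fixed $\lambda\ge\lambda_0$ and $\eta>0$.*

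*(a) For $0<\beta<\infty$ and $0<s<1$,*
$$S_\beta(u_\lambda,s+c/\lambda)\ge S_\beta(u_B,s)-\eta .$$
*The constants are uniform for $s$ in compact subsets of $(0,1)$.*

*(b) For $0<s<1$, $0\le\epsilon<H(\kappa s)$ and $K>0$, either $S^\epsilon(u_B,s)<-K$ or*
$$S^{\epsilon+\eta}(u_\lambda,s+c/\lambda)\ge S^\epsilon(u_B,s)-\eta .$$

*(c) For $0<\beta<\infty$ and $\tau>0$,*
$$\Phi_{\beta,\tau}(u_\lambda)\ge\Phi_{\beta,\tau}(u_B)+c/\lambda .$$

By (c), every fixed neighborhood of $u_B$ contains a flatter configuration. Since $\Phi_{\beta,\tau}$ is $\tau$-Lipschitz, each of its global maximizers lies at distance at least $c/(\tau\lambda_0)$ from $u_B$. By (1), **its generalization error exceeds the Bayes error by a positive constant**.

Applying (a) at $s-c/\lambda$ compares the two references at equal radius. It gives a strict gain wherever the local entropy of $u_B$ is still growing with the radius. Some such proviso is needed, because a ball that already holds essentially all the Gibbs measure cannot be improved.

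In (b), $H(\kappa s)$ is the error rate of a typical point of the ball around $u_B$. For larger cutoffs almost the whole ball is counted, so that the normalized local entropy $S^\epsilon-\frac12\ln(1-s^2)$ vanishes. The range of radii over which it vanishes is a plateau, which measures the width of the minimum. Plateaus can be compared in closed form.

**Proposition 2.** *Let $0<a<\kappa$ and $\epsilon=H(a)$, and set*
$$k=\frac{\kappa^2}{a^2},\qquad\lambda_*=k-1+\frac1{1+\alpha k}.$$
*If $(1+\lambda_*)^{-1/2}<s<k^{-1/2}$, the normalized local entropy of $u_{\lambda_*}$ tends to zero in probability, while that of $u_B$ is w.h.p. below a negative constant. Moreover $(u_{\lambda_*}\cdot u_B)^2\to1-\alpha/(1+\alpha k)^2$.*

Take the parameters $\alpha=0.7$ and $\Delta=1$ of [1], with the oracle cutoff $\epsilon=H(1)$ used there. The plateau of $u_B$ ends at $d\approx0.358$. The plateau of $u_{\lambda_*}$, with $\lambda_*\approx1.80$, reaches $d\approx0.402$. The generalization errors are $0.2605$ and $0.2709$ respectively, so the wider minimum is the worse classifier.

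Ref. [1] also considers a cutoff equal to each reference's own training error. That comparison assigns different cutoffs to different references, and our results do not address it.

## IV. The flattest classifier minimizes an explicit loss

For $0<\beta\le\infty$ let $H_\beta=e^{-\beta}+(1-e^{-\beta})H$, and define

$$\Lambda_\beta(h)=\sup_{\theta\in\mathbb R}\Big[-\frac{\theta^2}2-\ln H_\beta(-h-\theta)\Big].\tag{3}$$

For finite $\beta$ this is a smooth loss that decreases from $\beta$ to $0$. For $\beta=\infty$ it is a decreasing convex barrier, finite exactly when $h>0$. For $m\in\mathbb R^N$ set

$$T(m)=-\frac12\ln(1+|m|^2)-\frac1N\sum_\mu\Lambda_\beta(x^\mu\cdot m),$$

$$T^*(u,s)=\sup\big\{T(m):\ u\cdot m\ge s\sqrt{1+|m|^2}\big\}.$$

The function $T$ is the TAP free entropy of a state with barycenter $b=m/\sqrt{1+|m|^2}$.

Our range of validity is defined by a scalar problem. Let $v_\beta=1+\sup(\ln H_\beta)''$ and

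$$\Psi(q)=\max_{|\rho|\le1}\Big[v_\beta\frac{q\rho-q^2}{1-q^2}-\frac{\rho^2}2\Big],\qquad a_\beta=\sup_{0<q<1}\frac{\max(\Psi(q),0)}{-\ln(1-q^2)},\qquad\alpha_\beta=\frac1{1+2a_\beta}.\tag{4}$$

Appendix E shows that $0<\alpha_\beta\le1$ for every $\beta$, that $\alpha_\infty=1$, and that $\alpha_\beta>0.7$ for $\beta\le3/2$.

**Theorem 3.** *Let $0<\beta\le\infty$, $\alpha<\alpha_\beta$ and $\Delta>0$. For every $K,\eta>0$, w.h.p., simultaneously for all unit vectors $u$ and all $s\in[-1,1)$,*

$$S_\beta(u,s)\le\max\{-K,\ T^*(u,s-\eta)+\eta\},\tag{5}$$
$$T^*(u,s)\le\max\{-K,\ S_\beta(u,s-\eta)+\eta\}.\tag{6}$$

*In particular, fix $s\in(0,1)$, put $t=s/\sqrt{1-s^2}$, and let $m^*$ maximize $T$ on $\{|m|\ge t\}$. Then, in probability,*

$$\sup_uS_\beta(u,s)=T(m^*)+o(1)=S_\beta\big(m^*/|m^*|,s\big)+o(1).\tag{7}$$

In this range, maximizing the local entropy of the discontinuous training error amounts to regularized empirical risk minimization with the loss (3). At zero temperature the problem is convex.

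**Theorem 4.** *Let $\beta=\infty$, $\alpha<1$ and $\Delta>0$. Then $T$ is strongly concave as a function of the barycenter $b$. There is $s_0\in(0,1)$ such that the following holds for each fixed $s\in[s_0,1)$, with $t=s/\sqrt{1-s^2}$. W.h.p. the convex program*

$$\min_{|u|\le1}\ \sum_\mu\Lambda_\infty(t\,x^\mu\cdot u)\tag{8}$$

*has a unique solution $\hat u$, which is a unit vector. Every $u$ that maximizes $S_\infty(\cdot,s)$ up to $o(1)$ satisfies $|u-\hat u|\to0$ in probability. The generalization error of $\hat u$ exceeds the Bayes error by a positive constant w.h.p.*

## V. Conclusions

The Bayes-optimal classifier of a balanced Gaussian mixture lies in a wide flat region, as [1] found, but it is not the flattest configuration. By (1), generalization depends only on the mean training margin. Local entropy also rewards a narrow distribution of margins, and gives up some of the mean to obtain it. For $\alpha<\alpha_\beta$ this trade-off is described exactly by the loss $\Lambda_\beta$.

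We have not treated unbalanced mixtures or a learned bias. The threshold $\alpha_\beta$ is sufficient, and we do not claim that it is sharp.

## Appendix A: Preliminaries and proof of Proposition 2

The letters $c,C$ denote positive constants independent of $N$. The matrix $Y$ is independent of $\bar x$, and its columns are i.i.d. $\mathcal N(0,\Pi)$ with $\Pi=I-\mathbf 1\mathbf 1^\top/P$. The bounds $\|X\|\le C\sqrt N$ and $\|\Sigma\|\le C$ fail with exponentially small probability. For $s,\theta\ge0$ with $s^2+\theta^2<1$,

$$\pi\{w_1\ge s,\ w_2\ge\theta\}=(1-s^2-\theta^2)^{N/2}e^{o(N)}.\tag{A1}$$

A probability measure on the sphere with density at most $e^{KN}$ thus gives mass at most $1/2$ to every cap of a sufficiently small fixed radius. Hence, for large $N$,

$$\text{its mean has norm at most }1-c_K,\qquad c_K>0.\tag{A2}$$

**Lemma 5.** *Let $w$ be a random unit vector whose law given the data depends only on $(\bar x,\Sigma)$. If $\bar x\cdot w\to a$ and $w^\top\Sigma w\to q>0$ in probability, then $L(w)/P\to H(a/\sqrt q)$ in probability.*

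*Proof.* Rotations of $\mathbb R^P$ that fix $\mathbf 1$ preserve $\Sigma$ and the law of $Y$. Given $(w,\bar x,\Sigma)$, the vector $Yw$ is therefore uniform on the sphere of radius $(Pw^\top\Sigma w)^{1/2}$ in $\mathbf 1^\perp$. Its empirical distribution tends to $\mathcal N(0,q)$, and $Xw=(\bar x\cdot w)\mathbf 1+Yw$. ∎

The next lemma turns statements of positive probability into statements of high probability.

**Lemma 6.** *Fix $K,\eta,\lambda>0$, and let $E_N$ be sets of data matrices whose probabilities are bounded away from zero. W.h.p. there are $X'\in E_N$ and a set $\mathcal B$ with $\pi(\mathcal B)\le e^{-KN}$ such that $|L_X-L_{X'}|\le\eta P$ outside $\mathcal B$. Moreover, replacing $X$ by $X'$ moves $u_B$ and $u_\lambda$ by at most $\eta$.*

*Proof.* The matrix $X$ is Gaussian, with covariance operator of norm at most $1+\alpha/\Delta$. By Gaussian isoperimetry, w.h.p. some $X'\in E_N$ has $\|X-X'\|_F\le N^{1/4}$. Then $\bar x$ and $\Sigma$ change by $o(1)$ in norm, and so do $u_B$ and $u_\lambda$.

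Let $\mathcal B$ be the set of $w$ with more than $\eta P/2$ margins $x^\mu\cdot w$ in $[-\delta,\delta]$. Given $v^\star$, the margins are independent Gaussians of variance one. Hence $\mathbb E\pi(\mathcal B)\le2^P\delta^{\eta P/2}\le e^{-(K+1)N}$ for small $\delta$, and Markov's inequality applies. Outside $\mathcal B$, at most $\eta P/2+\sqrt N/\delta^2$ margins change sign. ∎

*Proof of Proposition 2.* The matrix $\Sigma$ is rotation invariant and independent of $u_B$. By the Marchenko–Pastur law, $u_B^\top(\Sigma+\lambda)^{-1}u_B\to g(\lambda)$ and $u_B^\top(\Sigma+\lambda)^{-2}u_B\to-g'(\lambda)$, where $g$ is the positive solution of

$$\lambda=\frac1g-\frac\alpha{\alpha+g}.$$

At $\lambda_*$ we have $g=1/k$. Therefore $(u_{\lambda_*}\cdot u_B)^2\to-g^2/g'=1-\alpha/(1+\alpha k)^2$, and

$$(k\,u_Bu_B^\top-\Sigma)u_{\lambda_*}=\lambda_*u_{\lambda_*}+o(1).$$

The limits $M_1$ of $\bar x\cdot u_{\lambda_*}$ and $M_2$ of $u_{\lambda_*}^\top\Sigma u_{\lambda_*}$ thus satisfy $M_1^2/a^2-M_2=\lambda_*$.

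For $w$ uniform in the ball around $u_{\lambda_*}$, we have $\bar x\cdot w\to sM_1$ and $w^\top\Sigma w\to s^2M_2+1-s^2$. By Lemma 5, the limit of $L(w)/P$ is below $H(a)$ when $s^2(1+\lambda_*)>1$. A fraction $1-o(1)$ of the ball is then counted.

For $w$ uniform in the ball around $u_B$, the margins have the law of $\bar x\cdot w+G_\mu-\bar G$, where the $G_\mu$ are i.i.d. standard Gaussians with average $\bar G$. Choose $a'\in(\kappa s,a)$. Outside an exponentially unlikely event, $\bar x\cdot w-\bar G\le a'$. Hoeffding's inequality then gives $\mathbb P(L(w)\le\epsilon P)\le e^{-cN}$, and Markov's inequality concludes. ∎

## Appendix B: Proof of Theorem 1

Write $u=u_B$, and decompose $w=pu+y$ with $y\perp u$. Put $\omega=y/|y|$ and $t=s/\sqrt{1-s^2}$. Let $U:\{0,\dots,P\}\to[-KN,0]$ be deterministic and nonincreasing. We denote by $\langle\cdot\rangle$ the average under the probability measure proportional to $\mathbf 1_{p\ge s}e^{U(L(w))}\pi(dw)$.

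**Lemma 7.** *There are $c_1,C_1>0$, depending only on $\alpha,\Delta,K,s$ and locally uniform in $s\in(0,1)$, such that*

$$\mathbb E\big\langle n\cdot\omega+C_1(p-s)\big\rangle\ge c_1\big(H(\kappa s)-\mathbb E\langle L\rangle/P\big)-o(1).$$

The proof takes the next two subsections. We condition on $\bar x$ and choose an orthonormal basis $e_1,\dots,e_{N-1}$ of $u^\perp$. The vectors $g=Yu$ and $Z_j=Ye_j$ are i.i.d. $\mathcal N(0,\Pi)$. In this basis $n=-Z^\top g/P$, and the vector of margins is

$$h=Xw=p(|\bar x|\mathbf 1+g)+Zy.$$

Extend $U$ to a smooth nonincreasing function on $[0,P]$, and replace $U(L)$ by $\mathcal H=U\big(\sum_\mu H(h_\mu/\delta)\big)$. We will let $\delta\to0$ at fixed $N$. Set

$$f_\mu=\partial\mathcal H/\partial h_\mu\ge0,\qquad F=\sum_\mu f_\mu.$$

As $\delta\to0$, the product $f\cdot h$ stays bounded and tends to zero pointwise. This expresses the scale invariance of $L$.

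### 1. A Lorentz boost of the data

Define linear maps $A_jw=p\,e_j+t^2y_ju$, which preserve the cone $p=t|y|$ infinitesimally. On the sphere they induce the tangent fields

$$W_j=A_jw-(1+t^2)p\,y_j\,w.$$

These satisfy three identities:

$$W_j\cdot u=y_j\big(t^2-(1+t^2)p^2\big),\qquad\operatorname{div}W_j=-N(1+t^2)p\,y_j,\qquad\sum_jW_j\cdot\nabla\omega_j=(N-2)\frac p{|y|}.\tag{B1}$$

The first expression vanishes at $p=s$, so integration by parts on the cap has no boundary term. The singularity of $\omega$ at $w=u$ contributes nothing for $N\ge3$.

Let $D_j=Z_j\cdot\nabla_g+t^2g\cdot\nabla_{Z_j}$ be the derivative along $Y\mapsto Y+\varepsilon YA_j$, and write $\bar\omega=\langle\omega\rangle$. Gaussian integration by parts gives

$$(1+t^2)\,\mathbb E[g^\top Z\bar\omega]=\sum_j\mathbb E\,D_j\bar\omega_j=\sum_j\mathbb E\langle(\omega_j-\bar\omega_j)D_j\mathcal H\rangle .$$

Since $D_jh=YA_jw=XA_jw-|\bar x|t^2y_j\mathbf 1$, we have

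$$D_j\mathcal H=W_j\cdot\nabla_w\mathcal H+(1+t^2)p\,y_j\,(f\cdot h)-|\bar x|t^2y_jF .$$

Integrating the first term by parts on the cap and using (B1), we obtain

$$P(1+t^2)\,\mathbb E\langle n\cdot\omega\rangle=\mathbb E\Big\langle(N-2)\frac p{|y|}+|y|(1-\omega\cdot\bar\omega)\Big[|\bar x|t^2F-(1+t^2)p\,(N+f\cdot h)\Big]\Big\rangle.\tag{B2}$$

On the cap, $p/|y|\ge t$ and $(1+t^2)p|y|\le t+t(p-s)/s$. Also $\langle1-\omega\cdot\bar\omega\rangle\le1$. The law of $\omega$ has density at most $e^{KN}$, so (A2) gives $c_K\le1-\omega\cdot\bar\omega\le2$. Therefore

$$P(1+t^2)\,\mathbb E\langle n\cdot\omega\rangle\ge c_K|\bar x|t^2\,\mathbb E\langle|y|F\rangle-\frac{2Nt}s\,\mathbb E\langle p-s\rangle-2t-o_\delta(1).\tag{B3}$$

### 2. A lower bound on F

We use the solution $\psi_a$ of Stein's equation $\psi_a'(x)-x\psi_a(x)=\mathbf 1_{x\le-a}-H(a)$. It satisfies $|\psi_a|\le1$ and $|\psi_a'|\le1$ [21, Lemma 2.3].

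Put $\zeta=Z\omega$ and $a_\mu=p(|\bar x|+g_\mu)/|y|$, so that pattern $\mu$ is an error exactly when $\zeta_\mu\le-a_\mu$. Write $\psi_\mu=\psi_{a_\mu}(\zeta_\mu)$ and $\psi'_\mu=\psi'_{a_\mu}(\zeta_\mu)$. Integration by parts in $Z$ at fixed $g$ gives

$$\mathbb E\langle\zeta_\mu\psi_\mu\rangle=\Big(1-\frac1P\Big)\mathbb E\langle\psi_\mu'\rangle+\mathbb E\Big[\langle\psi_\mu|y|(\Pi f)_\mu\rangle-\langle\psi_\mu\omega\rangle\cdot\langle(\Pi f)_\mu\,y\rangle\Big].$$

Because $f\ge0$, we have $\sum_\mu|(\Pi f)_\mu|\le2F$. Summing over $\mu$ yields

$$\mathbb E\Big\langle\sum_\mu H(a_\mu)-L\Big\rangle\le1+4\,\mathbb E\langle|y|F\rangle.\tag{B4}$$

Eliminate $F$ between (B3) and (B4), let $\delta\to0$, and average over $\bar x$. The summand $H(a_\mu)$ is a monotone $[0,1]$-valued function of $|\bar x|+g_\mu$, and the empirical law of these numbers tends to $\mathcal N(\kappa,1)$. Hence $\frac1P\sum_\mu H(a_\mu)\to H(\kappa p)$ uniformly in $p$. Finally $H(\kappa p)\ge H(\kappa s)-\kappa(p-s)$, which proves Lemma 7. ∎

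### 3. Moving the center

Suppose that, for some constant $\gamma_0>0$,

$$\mathbb E\langle L\rangle/P\le H(\kappa s)-\gamma_0+o(1).\tag{B5}$$

Let $J=n\cdot\omega+C_1(p-s)$. Lemma 7 gives $\mathbb E\langle J\rangle\ge c_1\gamma_0-o(1)$. On the event $\|\Sigma\|\le C$ the variable $J$ is bounded, and the complementary event contributes $o(1)$. So there is $c_2>0$ such that, with probability at least $c_2$, both $\|\Sigma\|\le C$ and $\langle\mathbf 1_{J\ge c_2}\rangle\ge c_2$.

On the cap, $|y|$ differs from $\sqrt{1-s^2}$ by at most $C(p-s)$. Thus (2) gives

$$w\cdot u_\lambda\ge s+\Big(1-\frac C\lambda\Big)(p-s)+\frac{\sqrt{1-s^2}\,J}\lambda-\frac C{\lambda^2}.$$

For suitable $c_3,\lambda_0$ and all $\lambda\ge\lambda_0$, we conclude that

$$\mathbb P\Big(\big\langle\mathbf 1\{w\cdot u_\lambda\ge s+c_3/\lambda\}\big\rangle\ge c_2\Big)\ge c_2.\tag{B6}$$

These constants depend only on $\alpha,\Delta,K,\gamma_0$ and, locally uniformly, on $s$.

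### 4. The three statements

It suffices to treat arbitrarily small $\eta$, and we may lose constant factors in $\eta$.

*(a)* Take $U(L)=-\beta L$. To check (B5), let $D=\{w\cdot u\ge s,\ w\cdot n\ge\theta|n|\}$ for a small $\theta>0$. We have $|n|\to\alpha^{-1/2}$ and $u^\top\Sigma n=-|n|^2$, while $u^\top\Sigma u$ and $\operatorname{tr}\Sigma/N$ tend to one. For $w$ uniform in $D$ it follows that

$$\bar x\cdot w\to\kappa s,\qquad w^\top\Sigma w=1-2s\theta/\sqrt\alpha+O(\theta^2)+o(1).$$

By the proof of Lemma 5, w.h.p. at least half of $D$ has $L/P\le H(\kappa s)-c\theta$. Jensen's inequality and (A1) give

$$\beta\langle L\rangle\le\ln\langle e^{\beta L}\rangle=\ln\frac{\pi\{p\ge s\}}{\int_{p\ge s}e^{-\beta L}d\pi}\le\beta P\big(H(\kappa s)-c\theta\big)+C\theta^2N+o(N).$$

This is (B5) when $\theta$ is small.

Apply (B6) at $s-\eta$. With probability at least $c_2$,

$$S_\beta(u_\lambda,s-\eta+c_3/\lambda)\ge S_\beta(u_B,s-\eta)-C/N.$$

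Now apply Lemma 6 to this event, with $K$ so large that $\mathcal B$ is negligible. W.h.p.,

$$S_\beta(u_\lambda,s-2\eta+c_3/\lambda)\ge S_\beta(u_B,s)-2\alpha\beta\eta-o(1).$$

This proves (a) with $c=c_3/2$.

*(b)* We may restrict to a subsequence along which $\{S^\epsilon(u_B,s)\ge-K\}$ has probability bounded below. Lemma 6 then gives $S^{\epsilon+\eta}(u_B,s-\eta)\ge-K-1$ w.h.p.

Work at $s-\eta$, with $U=0$ for $L\le(\epsilon+\eta)P$ and $U=-(K+2)N$ otherwise. W.h.p. the configurations above this cutoff have mass at most $e^{-N}$. So for small $\eta$, (B5) holds with $\gamma_0=(H(\kappa s)-\epsilon)/2$. By (B6), with probability bounded below,

$$S^{\epsilon+\eta}(u_\lambda,s-\eta+c_3/\lambda)\ge S^{\epsilon+\eta}(u_B,s-\eta)-C/N.$$

Apply Lemma 6 once more. W.h.p., whenever $S^\epsilon(u_B,s)\ge-K$,

$$S^{\epsilon+2\eta}(u_\lambda,s-2\eta+c_3/\lambda)\ge S^\epsilon(u_B,s)-o(1).$$

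*(c)* We first show that w.h.p.

$$\Phi_{\beta,\tau}(u_B)\ge\Phi_{\beta,0}+c'.\tag{B7}$$

Replace the field $\tau u_B$ by $\tau\bar x/\kappa$, which changes $\mathbb E\Phi_{\beta,\tau}$ by $o(1)$, and smooth $-\beta L$ as above. Let $\langle\cdot\rangle$ now denote the resulting Gibbs average on the whole sphere. Since $Xw=(\bar x\cdot w)\mathbf 1+Yw$, integration by parts in $\bar x$ gives

$$\frac d{d\tau}\mathbb E\Phi_{\beta,\tau}=\mathbb E\Big\langle\Big(\tau+\frac{\kappa F}N\Big)\big(1-w\cdot\langle w\rangle\big)\Big\rangle\ge\tau\,\mathbb E\big(1-|\langle w\rangle|^2\big).$$

By (A2) this is at least $c\tau$ for bounded $\tau$, uniformly in the smoothing. Integrate in $\tau$ and remove the smoothing. The bounded variable $\Phi_{\beta,\tau}(u_B)-\Phi_{\beta,0}$ then has mean at least a positive constant. It therefore exceeds a positive constant with probability bounded below, and Lemma 6 gives (B7).

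By (B7), the region $p<s_1$ is negligible in $\Phi_{\beta,\tau}(u_B)$ for some $s_1>0$. By (A1) and $L\le P$, so is the region $p>s_2$ for some $s_2<1$. Take a finite grid of mesh $\eta$ in $[s_1,s_2]$ and apply (a) at each of its points. W.h.p.,

$$\Phi_{\beta,\tau}(u_B)\le\max_{s\in\text{grid}}\big[S_\beta(u_B,s)+\tau s\big]+\tau\eta+o(1)\le\Phi_{\beta,\tau}(u_\lambda)-\frac{\tau c}\lambda+(1+\tau)\eta+o(1).$$

The last step uses $\Phi_{\beta,\tau}(u)\ge S_\beta(u,s')+\tau s'$, valid for all $u$ and $s'$. Choosing $\eta$ small completes the proof. ∎

## Appendix C: A uniform estimate around a barycenter

From now on $\alpha<\alpha_\beta\le1$. We abbreviate $\Lambda=\Lambda_\beta$ and $v=v_\beta$, write $x_-=\max(-x,0)$, and use the convention $\infty\cdot0=0$. Two ideas here come from earlier work. Nearly orthogonal replicas give concentration strong enough for a union bound [14, 15], and a second moment can be computed after recentering at a TAP state [18, 19].

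The function

$$\theta\mapsto\ln\mathbb E\,e^{\theta G-\beta\mathbf 1\{h+G\le0\}}=\frac{\theta^2}2+\ln H_\beta(-h-\theta)\tag{C1}$$

has second derivative in $(0,v]$. If $\beta<\infty$ or $h>0$, it attains its minimum $-\Lambda(h)$ at a unique point $\theta(h)$. Differentiating gives $\Lambda'(h)=\theta(h)<0$, and shows that $h+\theta(h)$ increases with $h$.

Fix $C_0,\delta>0$. Call $h\in\mathbb R^P$ *admissible* if $|h|\le C_0\sqrt N$ and, when $\beta=\infty$, all $h_\mu\ge\delta$. For admissible $h$, the numbers $\theta_\mu=\theta(h_\mu)$ satisfy $H_\beta(-h_\mu-\theta_\mu)\ge c$ and $|\theta_\mu|\le C$.

We approximate the error count by

$$V(h)=\sum_\mu\min\big(\beta,M(h_\mu)_-\big)\quad\text{if }\beta<\infty,\qquad V(h)=M\sqrt P\,|h_-|\quad\text{if }\beta=\infty.$$

In both cases $V$ is $M\sqrt P$-Lipschitz and nonincreasing in each coordinate, and

$$\sum_\mu\min\big(\beta,M(h_\mu)_-\big)\le V(h)\le\beta\,\#\{\mu:h_\mu\le0\}.\tag{C2}$$

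Call a probability measure $Q$ on the sphere *diffuse* if $\|\mathbb E_Q\,yy^\top\|\le2N^{-1/4}$. Set

$$\Gamma(h)=\frac1N\inf_{Q\text{ diffuse}}\Big[\mathbb E_QV(h+Xy)+\mathrm{KL}(Q\|\pi)\Big],\qquad\bar\Lambda(h)=\frac1N\sum_\mu\Lambda(h_\mu).$$

**Lemma 8.** *For every $\eta>0$ and every sufficiently large fixed $M$, w.h.p. $|\Gamma(h)-\bar\Lambda(h)|\le\eta$ for all admissible $h$.*

*Proof.* **Concentration.** For diffuse $Q$ and any matrix $E$, we have $\mathbb E_Q|Ey|\le\sqrt2N^{-1/8}\|E\|_F$. So $\Gamma(h)$ is $CN^{-5/8}$-Lipschitz in $X$. The signal part of $X$ has Frobenius norm $O(\sqrt N)$, so removing it costs $o(1)$, uniformly in $h$. We may thus assume that $X$ has i.i.d. standard Gaussian entries.

A fixed deviation of $\Gamma(h)$ from its mean then has probability at most $2e^{-cN^{5/4}}$. Both $\Gamma$ and $\bar\Lambda$ are $CN^{-1/2}$-Lipschitz in $h$, so a net of $e^{CN}$ admissible points suffices. It remains to prove each of the two one-sided bounds for a deterministic $h$, with probability at least $c/N$, uniformly in $h$. We will use that, on the event $\|X\|\le C\sqrt N$, every diffuse $Q$ satisfies

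$$|\mathbb E_Q\,\theta\cdot Xy|\le CN^{7/8}.\tag{C3}$$

**Lower bound on Γ.** By (C2),

$$\mathbb E\int e^{\theta\cdot Xy-V(h+Xy)}d\pi(y)\le\prod_\mu e^{\theta_\mu^2/2}\Big(H_\beta(-h_\mu-\theta_\mu)+\frac1M\Big)\le e^{-N\bar\Lambda(h)+CN/M},$$

where $C$ does not depend on $M$. Markov's inequality, the Gibbs variational principle and (C3) give $\Gamma(h)\ge\bar\Lambda(h)-C/M-o(1)$ w.h.p.

**Upper bound on Γ.** Let $\nu$ be the product probability measure on $\mathbb R^P$ with density

$$\exp\big(\theta\cdot z-\beta\,\#\{\mu:h_\mu+z_\mu\le0\}+N\bar\Lambda(h)\big)$$

relative to the standard Gaussian. By (C1), $\nu$ is centered and $\mathbb E_\nu e^{b\cdot z}\le e^{v|b|^2/2}$ for all $b$.

Choose $\varepsilon\in(0,1)$ with $\alpha(1+2(1+\varepsilon)a_\beta)<1$. Let $D(z)$ be the above density multiplied by $\mathbf 1\{|z|^2\le(1+\varepsilon)vP\}$, and put $I=\int D(Xy)\,d\pi(y)$. Markov's inequality under $\nu$ gives $\mathbb EI\ge\varepsilon/2$.

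For unit vectors with $y\cdot y'=q$, the bivariate Gaussian density gives

$$\mathbb E\,D(Xy)D(Xy')=(1-q^2)^{-P/2}\iint\exp\Big(R\,\frac{q\rho-q^2}{1-q^2}\Big)d\nu(z)\,d\nu(z').$$

Here $R=(|z|^2+|z'|^2)/2$, $\rho=z\cdot z'/R\in[-1,1]$, and both variables range over the truncated set. By (4), the exponent is at most

$$-(1+\varepsilon)Pa_\beta\ln(1-q^2)+\frac{(z\cdot z')^2}{2v\min(|z|^2,|z'|^2)}.$$

Given $z'$, the variable $W=(z\cdot z')^2/(2v|z'|^2)$ has tail $\nu(W\ge x)\le2e^{-x}$, and $W\le P$ on the truncated set. So $e^W$ integrates to at most $1+2P$ there. The same holds with $z$ and $z'$ exchanged.

Under $\pi\otimes\pi$, the overlap $q$ has density at most $C\sqrt N(1-q^2)^{(N-3)/2}$. By the choice of $\varepsilon$, overlaps in $dq$ contribute at most $CN^{3/2}e^{-cNq^2}dq$ to $\mathbb EI^2$. Thus $\mathbb EI^2\le CN$, and the pairs with $|q|\ge N^{-1/4}$ contribute at most $e^{-c\sqrt N}$.

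By the Paley–Zygmund and Markov inequalities, the following hold together with probability at least $c/N$: $I\ge\varepsilon/4$, those pairs contribute at most $1/N$ to $I^2$, and $\|X\|\le C\sqrt N$. The measure $Q=I^{-1}D(Xy)\pi(dy)$ then satisfies

$$\|\mathbb E_Q\,yy^\top\|_F^2=\mathbb E_{Q\otimes Q}\,q^2\le N^{-1/2}+C/N,$$

so it is diffuse. Since $\mathrm{KL}(Q\|\pi)=\mathbb E_Q\ln D(Xy)-\ln I$, (C2) and (C3) give $\Gamma(h)\le\bar\Lambda(h)+o(1)$. ∎

## Appendix D: Proofs of Theorems 3 and 4

On the orthogonal complement of $v^\star$, the matrix $X$ is standard Gaussian. As $\alpha<1$, its pseudoinverse therefore satisfies $\|X^+\|\le C/\sqrt N$ w.h.p. The vector $w_0=X^+\mathbf 1$ has $Xw_0=\mathbf 1$ and $c\le|w_0|\le C$.

We fix $K$ first, then small $\delta$ and $\eta$, then a large $M$. In subsections 1 and 2 the constants $C$ do not depend on $\delta,\eta,M$, so errors $C(\delta+\eta)$ suffice. On the event of Lemma 8 and the norm bounds, both arguments are deterministic and uniform in $(u,s)$.

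Let $\gamma=\mathcal N(0,I/N)$. By scale invariance, $S_\beta$ can be computed with $\gamma$ on the cone $w\cdot u\ge s|w|$. If $r=(1+|m|^2)^{-1/2}$ and $w=r(m+y)$, then

$$\gamma(dw)=r^Ne^{N(|y|^2-|w|^2)/2}\,\gamma(dy).\tag{D1}$$

### 1. Proof of (5)

Suppose $S=S_\beta(u,s)\ge-K$. Let $Q_0$ be the probability measure proportional to $e^{-\beta L}\gamma$ on the set $\{w\cdot u\ge s|w|,\ ||w|-1|\le N^{-1/4}\}$. Its normalizing constant is $(1-o(1))e^{NS}$.

A small linear tilt makes the covariance small, in the spirit of [20]. Maximize

$$\frac1N\ln\mathbb E_{Q_0}e^{Na\cdot w}-\frac{|a|^2}{2\eta}$$

over $a\in\mathbb R^N$, and let $b$ be the mean of the tilted measure at a maximum. The first-order condition gives $a=\eta b$, so the tilt has density at most $e^{8\eta N}$ relative to $Q_0$. The second-order condition bounds its covariance by $I/(\eta N)$.

Condition the tilted measure on $|b\cdot(w-b)|\le N^{-1/4}$, an event of probability at least $1/2$, and call the result $Q_1$. On its support, $|w-b|^2=1-|b|^2+o(1)$. The density of $Q_1$ relative to $\gamma$ is at most $e^{(K+9\eta)N}$, while a Euclidean ball of radius $\varrho$ has $\gamma$-measure at most $(e\varrho^2)^{N/2}$. Hence $r^2:=1-|b|^2\ge c(K)$.

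Put $m=b/r$ and $y=w/r-m$. Then $m$ is bounded, $|y|=1+o(1)$, and the law of $y/|y|$ is diffuse. By (D1),

$$\mathrm{KL}(\text{law of }y\,\|\,\gamma)\le N\ln r-NS-\beta\,\mathbb E_{Q_1}L+8\eta N+o(N).$$

Projection onto the sphere does not increase relative entropy, and it changes $V(Xm+Xy)$ by $o(N)$. With (C2) this yields

$$S\le\ln r-\Gamma(Xm)+8\eta+o(1).$$

Let $m'=m+\delta w_0$. If $\beta=\infty$ then $Xm\ge0$, so $Xm'$ is admissible in every case, with $C_0$ depending on $K$. Also $\Gamma(Xm')\le\Gamma(Xm)$. Lemma 8 gives $S\le T(m')+C(\delta+\eta)$. Since $u\cdot b\ge s-o(1)$, the vector $m'$ is feasible for $T^*(u,s-C\delta)$. ∎

### 2. Proof of (6)

Let $m$ be feasible for $T^*(u,s)$ with $T(m)\ge-K$. Then $|m|\le e^K$, because $\Lambda\ge0$. Replace $m$ by $m+\delta w_0$. This costs at most $C\delta$ in $T$ and in $s$, and makes $Xm$ admissible.

By Lemma 8, some diffuse $Q$ has

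$$\mathbb E_QV(X(m+y))+\mathrm{KL}(Q\|\pi)\le N\bar\Lambda(Xm)+2\eta N.$$

The event $|y\cdot u|+|y\cdot m|\le N^{-1/16}$ has $Q$-probability $1-o(1)$. Both terms on the left are nonnegative and $O(N)$, so conditioning on this event increases their sum by at most $o(N)$.

Apply the Gibbs variational principle, thicken the sphere to $||y|-1|\le N^{-1/4}$, and use (D1) together with $V(rh)\le V(h)$. This gives

$$\int_Ae^{-V(Xw)}d\gamma\ge e^{N(T(m)-3\eta)},\qquad A=\{||w|-1|\le\delta,\ w\cdot u\ge s-C\delta\}.\tag{D2}$$

It remains to replace $V$ by $\beta L$. Moving a point of $A$ by $C\delta$ changes the Gaussian density by a factor at most $e^{C\delta N}$, and changes $w\cdot u/|w|$ by at most $C\delta$.

If $\beta<\infty$, take $M\ge\beta/\delta$. Then $\beta L(w+\delta w_0)\le V(Xw)$, and translating $A$ by $\delta w_0$ proves (6).

If $\beta=\infty$, discard the points with $V(Xw)>(K+1)N$. By (D2), the remaining set has Gaussian measure at least $\frac12e^{N(T(m)-3\eta)}$. For large $M$, its points satisfy $|(Xw)_-|\le\delta^2\sqrt P$. The vector $h=X(w+\delta w_0)$ therefore has at most $\delta^2P$ negative entries, and $|h_-|\le\delta^2\sqrt P$. The map

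$$w\mapsto w+\delta w_0+2X^+h_-$$

reverses the signs of these entries and moves $w$ by at most $C\delta$. On each of the at most $e^{C\delta N}$ possible sign patterns, it is a translation followed by a linear involution, so it preserves Lebesgue measure there. Its image has $L=0$ almost everywhere, and has Gaussian measure at least $e^{N(T(m)-3\eta-C\delta)}$. This proves (6). ∎

### 3. Proof of (7)

Testing a constant multiple of $w_0$ shows that $T(m^*)\ge-C$, so $m^*$ is bounded. For bounded $m$ and small $\varepsilon>0$,

$$T((1+\varepsilon)m)\ge T(m)-C\varepsilon.\tag{D3}$$

For finite $\beta$ this holds because $\Lambda$ is Lipschitz. For $\beta=\infty$ it holds because $\Lambda$ decreases on $(0,\infty)$.

A vector feasible for $T^*(u,s-\eta)$ has norm at least $t-C\eta$. So (D3) gives $T^*(u,s-\eta)\le T(m^*)+C\eta$ for every $u$. It also gives $T^*(m^*/|m^*|,s+\eta)\ge T(m^*)-C\eta$. Now apply (5) and (6) with $K$ large. ∎

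### 4. Proof of Theorem 4

For $\chi>0$, (C1) gives

$$\mathcal A(x,\chi):=\frac12\ln\chi-\Lambda\Big(\frac x{\sqrt\chi}\Big)=\inf_\theta\ \ln\int_{-x}^\infty e^{\theta z-z^2/(2\chi)}\frac{dz}{\sqrt{2\pi}}.$$

The integrand, including the indicator of $z>-x$, is jointly log-concave in $(z,x,\chi)$. By Prékopa's theorem that marginals of log-concave functions are log-concave, $\mathcal A$ is concave. It is also nondecreasing in $\chi$. In terms of the barycenter, $T$ equals

$$\mathsf T(b)=\frac{1-\alpha}2\ln(1-|b|^2)+\frac1N\sum_\mu\mathcal A\big(x^\mu\cdot b,\,1-|b|^2\big),$$

which is therefore $(1-\alpha)$-strongly concave. Its maximizer $b_0$ satisfies $\frac12\ln(1-|b_0|^2)\ge\mathsf T(b_0)\ge T(w_0)\ge-C$. Hence $|b_0|\le s_0$ for a constant $s_0<1$.

Let $\mathcal F(u)=\frac1N\sum_\mu\Lambda(t\,x^\mu\cdot u)$. This function is convex and lower semicontinuous, and it strictly decreases along rays where it is finite. Its minimizers on the ball thus form a convex subset of the sphere, which must be a single point $\hat u$. At this point $\nabla\mathcal F(\hat u)=-\vartheta\hat u$, where

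$$\vartheta=-\frac1N\sum_\mu h_\mu\Lambda'(h_\mu),\qquad h=tX\hat u.$$

We have $\mathcal F(\hat u)\le\mathcal F(w_0/|w_0|)\le C$, $|h|^2\le CN$ and $\Lambda(0^+)=\infty$. So at least half of the $h_\mu$ lie in a fixed compact subset of $(0,\infty)$, and $\vartheta\ge c$. By convexity, $\mathcal F(u)\ge\mathcal F(\hat u)+\frac\vartheta2|u-\hat u|^2$ for all unit $u$.

Now let $s\ge s_0$ and $|b|\ge s$. Choose $b'$ on the segment $[b_0,b]$ with $|b'|=s$. Strong concavity gives $\mathsf T(b)\le\mathsf T(b')-c|b-b'|^2$. Since $\mathsf T(b')=\frac12\ln(1-s^2)-\mathcal F(b'/s)$, we obtain

$$\mathsf T(b)\le\mathsf T(s\hat u)-c\,|b-s\hat u|^2\qquad\text{for all }|b|\ge s.\tag{D4}$$

Suppose $u$ maximizes $S_\infty(\cdot,s)$ up to $o(1)$. By (5), (7) and (D3), there is $b$ with $|b|\ge s$, $b\cdot u\ge s-o(1)$ and $\mathsf T(b)\ge\mathsf T(s\hat u)-o(1)$. Then (D4) forces $b=s\hat u+o(1)$, and so $u\cdot\hat u\to1$.

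Finally, $X\hat u>0$, whereas the entries of $Xu_B$ have limiting empirical law $\mathcal N(\kappa,1)$. Hence $\|X\|\,|\hat u-u_B|\ge|(Xu_B)_-|\ge c\sqrt N$, and (1) gives the excess error. ∎

## Appendix E: Values of the threshold

For finite $\beta$, the function $(\ln H_\beta)''$ is bounded. The positive part of $\Psi(q)$ is then bounded and is $O(q^2)$ near zero, so $a_\beta<\infty$ and $0<\alpha_\beta\le1$.

For $\beta=\infty$, $\ln H$ is concave and its second derivative tends to zero at $-\infty$, so $v_\infty=1$. The identity

$$2(q\rho-q^2)-\rho^2(1-q^2)=-(q-\rho)^2-q^2(1-\rho^2)$$

shows that $\Psi\le0$. Therefore $\alpha_\infty=1$.

Now let $\beta\le3/2$, and let $\varphi$ be the standard Gaussian density. We have $(\ln H_\beta)''(x)=A(x-A)$, where $A=-H_\beta'/H_\beta$ satisfies $0\le A\le B:=3.5\,\varphi(x)$. For $x\le\sqrt2$ the product $A(x-A)$ is at most $1/2$. For $x\ge\sqrt2$ we have $B\le x/2$, so the product is at most $B(x-B)$. A critical point of this last function satisfies $2B=x-1/x$, which forces $x<1.55$. The value there is $(x^2-x^{-2})/4<1/2$. Thus $v_\beta\le3/2$.

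The positive part of $\Psi$ is nondecreasing in $v_\beta$, so we may take $v_\beta=3/2$. Then $\Psi(q)\le0$ for $q\le1/2$, and $2\Psi(q)=(2q-1)/(1+q)$ for $q\ge1/2$. Comparing tangent lines at $q=2/3$ gives, on $[1/2,1)$,

$$\frac{2q-1}{1+q}\le0.2+1.08\Big(q-\frac23\Big)\le0.42\Big[\ln1.8+2.4\Big(q-\frac23\Big)\Big]\le-0.42\ln(1-q^2).$$

Hence $\alpha_\beta\ge1/1.42>0.7$.
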